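# How much can I lose here? A Computational Limit on Value Loss Bounds for Intents and Affordances

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with the intended outcomes of its actions would like to know what this shortcut costs. Khetarpal et al. (2020) bound the loss by $B=2\gamma\epsilon H^2$, where $\epsilon$ is the accuracy of the intents and $H=1/(1-\gamma)$. The true worst-case loss $L$ of a given set of intents can be far smaller. We determine how much of this difference can be recovered in polynomial time. The answer is the curve $\Psi(L)=HLB/(HL+B)$. We give an efficiently computable bound on $L$ that never exceeds $(1+H^{-1/2})\Psi(L)+12\epsilon^2H^3$. Conversely, suppose that $H\ge2$, $\epsilon\le 1/(16H)$ and P ≠ NP. Then at every loss level up to $(1-2\epsilon)\gamma B$, the curve cannot be lowered below $(1-5\epsilon H)\Psi$, and the additive term is necessary up to a constant. Deterministic intents are easier: their loss can be computed up to the additive term alone. Finally, in the same range of $H$ and $\epsilon$ and unless NP = RP, no deterministic polynomial-time rule can safely prune even one state-action pair on all instances in which almost every pair is redundant.

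## 1. Introduction

People make plans as though their actions will do what they are meant to do. Sometimes this is harmless: picking the slightly worse of two doors into the same room costs a moment. At other times the errors add up, as when a slightly worse way of walking is repeated over a long journey. An agent that could tell these situations apart would know when its expectations are good enough to act on.

Khetarpal et al. (2020) formalize such expectations in reinforcement learning (RL). An *intent* is the next-state distribution that an action is meant to produce. An *affordance* is a set of state-action pairs on which the intents are accurate to within $\epsilon$. Their value loss bound says that planning with intents loses $O(\epsilon H^2)$. Their planning loss bound favors small affordances when the model is fitted from data.

The value loss bound does not look at the intents. As a function of $\epsilon$ and $H$ alone, the simulation lemma behind it has already been made tight (Lobel & Parr, 2024). Substantial improvement must therefore come from examining the intents that the agent actually has. In related uncertainty models, computing the worst-case loss *exactly* is known to be intractable (Engelen et al., 2026; Song & Marrero, 2026). That leaves open whether one can come within a factor of two, or gain anything over the generic bound.

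In this paper, we answer this question with matching upper and lower bounds. We first define certificates, which are loss bounds computed from the intents (Sec. 3). We then give a polynomial-time certificate and show that, unless P = NP, its leading term is optimal, including the constant, as $H\to\infty$ and $\epsilon H\to0$ (Sec. 4). In this limit it is NP-hard to tell whether intent errors compound: a loss just above order $\epsilon H$ cannot be distinguished from a loss of $(2-o(1))\epsilon H^2$. Finally, we prove a conditional lower bound on choosing a small affordance (Sec. 5).

## 2. Background

We consider a finite Markov Decision Process (MDP) with states $\mathcal S$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. The available state-action pairs form a set $\mathcal{AF}$ of size $N$, with at least one pair at each state. Every pair $z$ has a known reward $r(z)\in[0,1]$ and an intent $I_z\in\mathrm{Dist}(\mathcal S)$. The true dynamics are only known to lie in

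$$\mathcal P=\{P:\ \mathrm{TV}(P_z,I_z)\le\epsilon\ \text{ for all } z\in\mathcal{AF}\},$$

where $\epsilon>0$ and TV is half the $\ell_1$ distance.

We write $V^\sigma_P$ for the value of a policy $\sigma$ under $P$, and $V^*_P$ for the optimal value. Throughout, $\pi$ is a deterministic policy that is optimal when $P=I$. An *instance* consists of $\mathcal S,\mathcal{AF},r,I,\gamma,\epsilon$ and $\pi$, listed explicitly with rational entries. The loss and the advantage function of $\pi$ under $P$ are

$$\ell_P=\|V^*_P-V^\pi_P\|_\infty,\qquad A_P(s,a)=r(s,a)+\gamma P_{s,a}V^\pi_P-V^\pi_P(s).$$

Let $\mathrm{sp}(f)=\max f-\min f$. Whenever $\mathrm{TV}(Q,I_z)\le\epsilon$,

$$|(Q-I_z)f|\le\epsilon\,\mathrm{sp}(f).\tag{1}$$

Hence every policy has $\|V^\sigma_P-V^\sigma_I\|_\infty\le\gamma\epsilon H^2$, and so

$$\ell_P\le B:=2\gamma\epsilon H^2.\tag{2}$$

This is Theorem 1 of Khetarpal et al. (2020). They state it for the $\ell_1$ distance, and using the span in (1) saves a standard factor of two.

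## 3. Certificates

The best possible replacement for $B$ is the largest loss that is consistent with the intents.

**Definition 1** (Worst-case value loss $L$): *For an instance, $L=\max_{P\in\mathcal P}\ell_P$.*

**Definition 2** (Certificate $U$): *A certificate is an algorithm that maps every instance to a number $U\ge L$. It is efficient if it runs in polynomial time.*

Bound (2) is an efficient certificate. So is every refinement of it whose ingredients can be computed in polynomial time, such as action gaps, variances or occupancy measures of the intent model.

**Illustration.** Let $H\ge 2$ and $\epsilon\le1/(16H)$. Suppose each step pays $1/2$ and is intended to end the task with probability $2\epsilon$. The ending is equally likely to be success, which pays 1 forever, or failure, which pays 0. If the agent chooses once between two doors into the same room, then $L\le(1+\epsilon H)B/H$. If it chooses at every step between two ways of staying in place, then $L\ge B/(1+2\epsilon H)$. Both claims follow from Lemma 3. Bound (2) treats the two situations alike, whereas a good certificate would separate them.

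## 4. Value Loss Analysis

Our results are expressed through the increasing function

$$\Psi(\lambda)=\frac{H\lambda B}{H\lambda+B}.$$

It has slope $H$ at zero and levels off at $B$.

**Theorem 1.** *There is an efficient certificate which, on every instance, satisfies*

$$L\le U\le\min\big\{HL,\ (1+H^{-1/2})\,\Psi(L)\big\}+12\epsilon^2H^3 .$$

The proof is in Appendix A.2. To see where $\Psi$ comes from, consider a competitor that departs from $\pi$ for $t$ discounted steps. The largest gain from one departure can be computed to first order, and it is at most $L$. So the competitor gains at most about $tL$. On the other hand, one explicit scenario already favors all departures as much as possible. Any further gain must come from the other $H-t$ steps, each worth at most $B/H$. Balancing the two estimates gives $\Psi$.

Our main result is that these two tests essentially exhaust what can be done efficiently. We say that it is *NP-hard to distinguish* one condition from another if a polynomial-time map sends unsatisfiable Boolean formulas to instances meeting the first, and satisfiable ones to instances meeting the second.

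**Theorem 2.** *There are absolute constants $c,C,H_0>0$ such that the following hold for all fixed rational $H\ge2$ and $0<\epsilon\le1/(16H)$.*

*(a) For every rational $0<\lambda\le(1-2\epsilon)\gamma B$, it is NP-hard to distinguish $L\le\lambda$ from $L\ge(1-5\epsilon H)\Psi(\lambda)$.*

*(b) If $H\ge H_0$, it is NP-hard to distinguish $L\le C\epsilon H\log H$ from $L\ge\epsilon H^2/4$, even with at most two actions per state.*

*(c) It is NP-hard to distinguish $L=0$ from $L\ge c\epsilon^2H^3$, even with at most two actions per state.*

The proof is in Appendices A.3 and A.4. In each part, an efficient certificate that stayed below the second threshold on all instances of the first kind would decide satisfiability.

Assume P ≠ NP, and let $H\to\infty$ with $\epsilon H\to0$. The two theorems then give the smallest bound that can be efficiently certified for all instances with $L\le\lambda$:

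| True loss at most $\lambda$ | Best efficiently certifiable bound |
|---|---|
| $\lambda=O(\epsilon^2H^2)$, including $\lambda=0$ | $\Theta(\epsilon^2H^3)$ |
| $\epsilon^2H^2\ll\lambda\ll\epsilon H$ | $(1+o(1))\,H\lambda$ |
| $\lambda=2t\epsilon H$, with $t>0$ fixed | $(1+o(1))\,\frac{t}{1+t}B$ |
| $\lambda\gg\epsilon H$ | $(1-o(1))\,B$ |

Thus (2) can be improved for intents whose total loss is comparable to the error of a single step. Above that level, not even its leading constant can be improved on all instances.

**Remark 1.** Theorem 2 also applies when every action must be available in every state, with the second thresholds multiplied by $1-2\epsilon H$. Replace $r$ by $2\epsilon H+(1-2\epsilon H)r$, which scales $L$ by that factor. Give each missing action at $s$ reward 0 and the intent of $(s,\pi(s))$. By (1), these actions are never optimal.

The hard instances use stochastic intents. For deterministic intents, such as moving one cell in a grid, the factor $H$ disappears.

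**Theorem 3.** *On instances in which every intent is a point mass, there is an efficient certificate with $U\le L+12\epsilon^2H^3$.*

The proof is in Appendix A.5.

## 5. Planning Loss with Pruned Affordances

The estimation term in the planning loss bound of Khetarpal et al. (2020) grows with the size of the affordance and of its policy class. The agent would therefore like to discard every pair that it does not need. Discarding a useful pair has a cost that no amount of data removes.

**Definition 3** (Bias): *Let $\mathcal{AF}'\subseteq\mathcal{AF}$ keep at least one pair at each state, and let $V^*_{P,\mathcal{AF}'}$ be the optimal value using only those pairs. The bias of $\mathcal{AF}'$ is $\max_{P\in\mathcal P}\|V^*_P-V^*_{P,\mathcal{AF}'}\|_\infty$.*

Call an instance *$\delta$-compressible* if it has an affordance of zero bias and size $|\mathcal S|+1\le N^\delta$. Such an affordance admits only two deterministic policies.

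**Theorem 4.** *Fix rational $H\ge2$, $0<\epsilon\le1/(16H)$ and $\delta\in(0,1)$, and let $c$ be as in Theorem 2. Unless NP = RP, no deterministic polynomial-time algorithm returns, on every $\delta$-compressible instance, an affordance of size less than $N$ and bias less than $c\epsilon^2H^3$.*

The proof is in Appendix A.6. At $\epsilon=1/(16H)$, this bias is a constant fraction of the whole range of values. An almost ideal bias-variance trade-off can thus exist while an efficient agent cannot guarantee even one safe step toward it.

## 6. Related Work

Bound (2) descends from the simulation lemma of Kearns & Singh (2002). The tight version of Lobel & Parr (2024) replaces $B$ by $B/(1+\gamma\epsilon H)$. Khetarpal et al. (2021) extend the analysis of intents to options. Feng et al. (2019) use an approximate model to discard actions whose gap exceeds a threshold of order $\epsilon H^2$. Theorem 4 limits what any efficient refinement of such a rule can guarantee.

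The quantity $L$ is a robust regret. Xu & Mannor (2009) show that minimax regret is NP-hard under reward uncertainty, and Petrik et al. (2016) prove NP-hardness for regret against a baseline policy. The closest results are two recent ones. Engelen et al. (2026) prove that bounding the regret of a given policy is coNP-hard under $(s,a)$-rectangular uncertainty. Song & Marrero (2026) prove, by a reduction from cuts, that deciding whether a policy exceeds a loss limit in an interval MDP is NP-hard at every fixed discount. These statements concern exact thresholds. We determine the size of the unavoidable gap, for a total variation ball of uniform radius, and match it with an algorithm. Our proof of Theorem 2(c) also uses cuts.

Several of our tools are standard. The performance difference identity is due to Kakade & Langford (2002). The scenario that penalizes a solution and favors everything else is familiar from interval regret (Kasperski & Zieliński, 2006). Encoding labels by long codes and decoding them by orthogonality follows Bellare et al. (1998) and Håstad (2001). The elimination argument in Theorem 4 adapts the treatment of selective sets by Selman (1979).

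## 7. Discussion and Future Work

We have identified how much an efficient agent can learn about its value loss by inspecting its intents. The lower bounds are worst-case statements and rest on complexity assumptions. They cover $\epsilon\le1/(16H)$, which is within a constant factor of the point at which (2) becomes vacuous.

Three gaps remain: the factor $1+O(H^{-1/2}+\epsilon H)$ between the leading terms, the constant in front of $\epsilon^2H^3$, and the factor $\log H$ when only two actions are available. It would also be useful to know which stochastic intents share the tractability of deterministic ones.

## A. Appendix: Proofs

Throughout, $x=\gamma\epsilon H$, so that $B=2xH$. All norms are maximum norms.

### A.1 Model Errors as Reward Errors

For $\xi\in\mathbb R^{\mathcal{AF}}$, let $V^\sigma_\xi$, $V^*_\xi$, $A_\xi$ and $\ell_\xi$ be the quantities of Sec. 2 for the MDP with dynamics $I$ and reward $r+\xi$. The policy $\pi$ is unchanged.

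**Lemma 1.** *For $P\in\mathcal P$, let $\xi_P=\gamma(P-I)V^\pi_P$. Then $\|\xi_P\|\le x$, $V^\pi_{\xi_P}=V^\pi_P$, $A_{\xi_P}=A_P$, and*

$$|\ell_P-\ell_{\xi_P}|\le x\min\{\ell_P,\ell_{\xi_P}\}.$$

*Proof.* Let $W=V^\pi_P$. The first claim follows from (1). On all pairs, $r+\xi_P+\gamma IW=r+\gamma PW$, which gives the next two.

The nonnegative functions $\Phi_1=V^*_P-W$ and $\Phi_2=V^*_{\xi_P}-W$ satisfy

$$\Phi_1(s)=\max_a\{A_P(s,a)+\gamma P_{s,a}\Phi_1\},\qquad \Phi_2(s)=\max_a\{A_P(s,a)+\gamma I_{s,a}\Phi_2\}.$$

By (1), for either $i\in\{1,2\}$,

$$\|\Phi_1-\Phi_2\|\le\gamma\|P\Phi_1-I\Phi_2\|\le\gamma\|\Phi_1-\Phi_2\|+\gamma\epsilon\|\Phi_i\|.$$

Hence $\|\Phi_1-\Phi_2\|\le x\|\Phi_i\|$. ∎

We now approximate the set of all $\xi_P$ from the inside by a box. Let $V=V^\pi_I$, and write

$$\{\gamma(Q-I_z)V:\ \mathrm{TV}(Q,I_z)\le\epsilon\}=[-c^-_z,\,c^+_z].$$

The numbers $c^\pm_z$ lie in $[0,x]$ and are computable by linear programming. Put $\kappa=\epsilon B$ and $\Gamma=\kappa H\le2\epsilon^2H^3$. Define

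$$X=\prod_z\big[-(c^-_z-\kappa)_+,\ (c^+_z-\kappa)_+\big],\qquad L_X=\max_{\xi\in X}\ell_\xi .$$

**Lemma 2.** *Every $\xi\in X$ equals $\xi_P$ for some $P\in\mathcal P$. Moreover, $L_X-\Gamma\le L\le L_X+5\Gamma$.*

*Proof.* If $\|\xi\|\le x$, then $\mathrm{sp}(V^\pi_\xi-V)\le2xH=B$. By (1),

$$|\gamma(Q-I_z)(V^\pi_\xi-V)|\le\kappa\quad\text{whenever }\mathrm{TV}(Q,I_z)\le\epsilon.\tag{3}$$

Take $\xi\in X$ and let $W=V^\pi_\xi$. The possible values of $\gamma(Q-I_z)W$ form an interval containing 0. By (3), its endpoints are within $\kappa$ of $-c^-_z$ and $c^+_z$, so it contains $\xi(z)$. Choose $P_z$ to attain $\xi(z)$. Then $W$ solves the Bellman equation of $\pi$ under $P$. Thus $W=V^\pi_P$ and $\xi=\xi_P$.

By Lemma 1 and (2), $|\ell_P-\ell_{\xi_P}|\le xB\le\Gamma$ for every $P\in\mathcal P$. This gives $L_X\le L+\Gamma$.

Conversely, (3) gives $\xi_P(z)\in[-c^-_z-\kappa,\,c^+_z+\kappa]$, so $\xi_P$ is within $2\kappa$ of $X$. The map $\xi\mapsto\ell_\xi$ is $2H$-Lipschitz. Therefore $\ell_P\le\ell_{\xi_P}+\Gamma\le L_X+5\Gamma$. ∎

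### A.2 Proof of Theorem 1

Let $\xi^\circ\in X$ take the lower endpoint on the pairs $(s,\pi(s))$ and the upper endpoint on all other pairs. Define

$$L_1=\max_z\max_{\xi\in X}A_\xi(z),\qquad L_2=\ell_{\xi^\circ},\qquad U=\min\{B,\ (1+L_2/B)\Psi(L_1)+5\Gamma\}.$$

Each $A_\xi(z)$ is affine in $\xi$, with coefficients obtained by a matrix inversion, so it can be maximized over $X$ coordinate by coordinate. Computing $L_2$ requires solving one MDP. Hence $U$ is computable in polynomial time. Note that $L_1\ge0$, because advantages vanish on the pairs of $\pi$.

*Validity.* Fix $\xi\in X$, a state $s$, and a policy $\sigma$ that is optimal for $\xi$. Let $\mu_\sigma$ and $\mu_\pi$ be the discounted state-action occupancies from $s$ under $I$, each of total mass $H$. Let $t$ be the mass that $\mu_\sigma$ puts outside the pairs of $\pi$, and let $D=V^*_\xi(s)-V^\pi_\xi(s)$. The performance difference identity gives

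$$D=\langle\mu_\sigma,A_\xi\rangle\le tL_1.\tag{4}$$

Outside the pairs of $\pi$, we have $\xi-\xi^\circ\le0$ and $\mu_\pi=0$. On the pairs of $\pi$, we have $0\le\xi-\xi^\circ\le2x=B/H$. Therefore

$$D=\langle r+\xi^\circ,\mu_\sigma-\mu_\pi\rangle+\langle\xi-\xi^\circ,\mu_\sigma-\mu_\pi\rangle\le L_2+(H-t)B/H.\tag{5}$$

Averaging (4) and (5) with weights proportional to $B$ and $HL_1$ cancels $t$:

$$D\le\frac{HL_1(B+L_2)}{B+HL_1}=(1+L_2/B)\Psi(L_1).$$

Lemma 2 and (2) now give $L\le U$.

*Accuracy.* We always have $A_P(s,a)\le V^*_P(s)-V^\pi_P(s)$. Lemmas 1 and 2 therefore give $L_1\le L$ and $L_2\le L+\Gamma$. Since $\Psi$ is increasing and at most $B$,

$$U\le\min\{B,\ (1+L/B)\Psi(L)\}+6\Gamma.$$

Here $(1+L/B)\Psi(L)=HL(B+L)/(B+HL)\le HL$. If $L\le B/\sqrt H$, then $1+L/B\le1+H^{-1/2}$. Otherwise, $B=(1+B/(HL))\Psi(L)\le(1+H^{-1/2})\Psi(L)$. Finally, $6\Gamma\le12\epsilon^2H^3$. ∎

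### A.3 Proof of Theorem 2(a) and (b)

In this subsection and the next, $H\ge2$ and $\epsilon H\le1/16$. Put

$$\rho=\gamma(1-2\epsilon),\qquad K=\frac1{1-\rho}=\frac H{1+2x}\ge\frac{8H}9 .$$

A *core* is an MDP with discount $\rho$, dynamics $T$, rewards $r'\in[-2,0]$ and a deterministic optimal policy $\pi$. Let $J^\sigma_f$ and $J^*_f$ denote its values under the reward $r'+f$, and let

$$\mathrm{Reg}=\max_{\|f\|\le1}\|J^*_f-J^\pi_f\|.$$

**Lemma 3.** *A core can be converted in polynomial time into an instance with $x\,\mathrm{Reg}\le L\le(1+x)\,x\,\mathrm{Reg}$. The conversion adds two single-action states and no other pairs.*

*Proof.* Add states $\top$ and $\bot$, with rewards 1 and 0, whose intents are to stay in place. Give each core pair

$$r(z)=\tfrac12+xr'(z),\qquad I_z=(1-2\epsilon)T_z+\epsilon\delta_\top+\epsilon\delta_\bot ,$$

where $\delta_s$ is the point mass at $s$. For any $\xi$ and $\sigma$, the Bellman equation on the core states gives

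$$V^\sigma_\xi=xJ^\sigma_{\xi/x}+K\big(\tfrac12+\gamma\epsilon V_\xi(\top)+\gamma\epsilon V_\xi(\bot)\big).$$

The last term does not depend on $\sigma$. So $\pi$ is optimal for the intents, and $\ell_\xi\le x\,\mathrm{Reg}$ whenever $\|\xi\|\le x$. Lemma 1 gives the upper bound.

For the lower bound, take $\|f\|\le1$. Set $P_z=I_z+\epsilon f(z)(\delta_\top-\delta_\bot)$ on core pairs, and leave $\top$ and $\bot$ absorbing. Then $P\in\mathcal P$. For every policy, this change has the same effect as adding $xf$ to the reward. Hence $\ell_P=x\|J^*_f-J^\pi_f\|$. ∎

We use the hardness of Label Cover.

**Fact 1** (Arora et al., 1998; Raz, 1998). *For every fixed $\zeta\in(0,1/2)$, there are alphabets $\Sigma,\Sigma'$ of size $\zeta^{-O(1)}$ and a polynomial-time map from formulas to bipartite multigraphs with the following properties. Each edge $e=(u,v)$ carries a map $\varphi_e:\Sigma\to\Sigma'$, and labels $a_u\in\Sigma$, $b_v\in\Sigma'$ satisfy it if $\varphi_e(a_u)=b_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\zeta$ of them.*

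**The core.** Fix integers $q\ge2$, $k\ge2$ and $d\ge1$ with $k^d>|\Sigma|$, and a probability $p$. Let each nonzero word in $\{0,\dots,k-1\}^d$ name a label in $\Sigma$, so that every label is named. A *random $u$* means the left endpoint of a uniformly random edge.

*Code states* are triples $(v,h,j)$, where $v$ is a right vertex, $h:\Sigma'\to[q]$ and $j\in[q]$. Each has one action, has reward 0, and is absorbing.

For a left vertex $u$ and a label $a$, let $\nu_{u,a}$ be the law of $(v,h,h(\varphi_e(a)))$, where $e=(u,v)$ is a uniform edge at $u$ and $h$ is uniform. Let $\nu_{u,0}$ be the law obtained by making the last coordinate independent and uniform. For a nonzero word $w$, we write $\nu_{u,w}$ for the law of the label that it names. The zero word corresponds to $\nu_{u,0}$.

*Decision states* are pairs $(u,w)$, where $w$ is a word of length less than $d$. The states $(u,\emptyset)$ are *roots*. Each of the $k$ actions appends one symbol to $w$, giving $w'$.

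- The reward is 0 if $w'$ consists of zeros, and $-2$ otherwise.
- If $|w'|<d$, the next state is $(u,w')$.
- If $|w'|=d$, the next state is drawn from $\nu_{u,w'}$ with probability $p$. Otherwise it is the root of a fresh random $u$.

The policy $\pi$ always appends 0, and it is optimal. For fixed parameters, the core has polynomial size.

**Lemma 4.** *If the formula is satisfiable, then*

$$\mathrm{Reg}\ge2K\Big(1-\frac1q\Big)\frac{\rho^dp}{d/K+\rho^dp}.$$

*If it is unsatisfiable, then $\mathrm{Reg}\le2(d-1)+\rho pK\big(2+K\sqrt{q\zeta}\big)$.*

*Proof. Satisfiable case.* Take a labeling that satisfies all edges. On decision pairs, choose $f=\pm1$ so that $r'+f=-1$ everywhere. On code states, let $f(v,h,j)=1$ if $j=h(b_v)$, and $-1$ otherwise.

Let $\sigma$ spell a name of $a_u$ at each $u$. The time of absorption has the same law under $\sigma$ and $\pi$, and the rewards before absorption agree. Moreover, $\nu_{u,a_u}f=1$ and $\nu_{u,0}f=2/q-1$. So at every root,

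$$J^\sigma_f-J^\pi_f=2K\Big(1-\frac1q\Big)\sum_{i\ge1}\rho^{di}(1-p)^{i-1}p=2K\Big(1-\frac1q\Big)\frac{\rho^dp}{1-\rho^d+\rho^dp}.$$

The claim follows from $1-\rho^d\le d/K$.

*Unsatisfiable case.* Fix $\|f\|\le1$ and define

$$g(u)=\max\Big\{0,\ \max_{a\in\Sigma}(\nu_{u,a}-\nu_{u,0})f\Big\}\in[0,2].$$

We first show that $\mathbb E\,g(u)\le\sqrt{q\zeta}$ for a random $u$. Under uniform $(h,j)$, the functions $\chi_b(h,j)=q\mathbf 1\{h(b)=j\}-1$, for $b\in\Sigma'$, are orthogonal and have second moment $q-1$. Let $F(v,b)=\mathbb E_{h,j}[f(v,h,j)\chi_b(h,j)]$. Bessel's inequality gives $\sum_bF(v,b)^2\le q$. Also,

$$(\nu_{u,a}-\nu_{u,0})f=\mathbb E_{e=(u,v)\text{ at }u}\,F(v,\varphi_e(a)).$$

Label each $u$ by a maximizer $a_u$ of this expression. Label each $v$ at random, giving $b$ probability at least $F(v,b)^2/q$. The expected fraction of satisfied edges is at most $\zeta$. By Jensen's inequality,

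$$q\zeta\ge\mathbb E_e\,F(v,\varphi_e(a_u))^2\ge\mathbb E\,g(u)^2\ge(\mathbb E\,g(u))^2 .$$

Now let $\Phi=J^*_f-J^\pi_f\ge0$, which vanishes on code states. Let $\bar\Phi=\mathbb E\,\Phi(u,\emptyset)$. From a root, an optimal deterministic policy spells some word. Before its first nonzero symbol, it receives the same rewards as $\pi$. From that symbol to the end of the word, it receives at most $-1$ per step, while $\pi$ receives at least $-1$. Hence

$$\Phi(u,\emptyset)\le\rho\big(pKg(u)+\bar\Phi\big).$$

Averaging over $u$ gives $\bar\Phi\le\rho pK^2\sqrt{q\zeta}$.

From any other decision state, at most $d-1$ steps of the word remain, and each gains at most 2 over $\pi$. So all decision states, including roots, satisfy $\Phi\le2(d-1)+2\rho pK+\bar\Phi$. ∎

**Proof of (a).** Take $d=1$, $q=\lceil1/(\epsilon H)\rceil$, $\zeta=\epsilon^2/q$, $k=|\Sigma|+1$ and $p=\lambda/(\rho B)\le1$.

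Suppose the formula is unsatisfiable. Since $\gamma\ge1/2$, we have $K\epsilon/2\le x/(1+2x)$. Lemmas 3 and 4 give

$$L\le(1+x)\,x\,\frac\lambda B\,K(2+K\epsilon)\le\lambda\,\frac{(1+x)(1+3x)}{(1+2x)^2}\le\lambda .$$

If the formula is satisfiable, the same lemmas give

$$L\ge(1-\epsilon H)\,\frac KH\cdot\frac{\lambda}{1/K+\lambda/B}\ge(1-\epsilon H)\Big(\frac KH\Big)^2\Psi(\lambda)\ge(1-5\epsilon H)\Psi(\lambda).\qquad∎$$

**Proof of (b).** Take $k=q=2$, $\zeta=1/(2H^2)$, $d=\lceil\log_2(|\Sigma|+1)\rceil=O(\log H)$ and $p=d/K$. Choose $H_0$ so that $d\le K/2$ and $\gamma\ge0.9$ for all $H\ge H_0$.

In the unsatisfiable case, $\mathrm{Reg}\le5d$, so $L\le6d\epsilon H$. In the satisfiable case, $\rho^d\ge1-d/K\ge1/2$. Hence $\mathrm{Reg}\ge K/3$, and $L\ge xK/3\ge\epsilon H^2/4$. ∎

### A.4 Proof of Theorem 2(c)

**Fact 2** (Papadimitriou & Yannakakis, 1991; Arora et al., 1998; see also Håstad, 2001). *There are rationals $\theta,\alpha\in(0,1)$ and a polynomial-time map from formulas to loopless multigraphs with the following property. The largest fraction of edges in a cut is at most $\theta$ for unsatisfiable formulas, and at least $\theta+\alpha$ for satisfiable ones.*

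A *balanced graph* $G$ on $[n]$ is a distribution on two-element subsets of $[n]$ under which a random endpoint is uniform. Let $\mathrm{mc}(G)$ be the largest probability with which a cut separates such a subset.

We may take the graphs in Fact 2 to be balanced, by splitting vertices as in Trevisan (2001). Replace each vertex by as many copies as its degree. Draw a uniform edge, and then a uniform copy of each endpoint. Every cut of the original graph lifts to the copies. Conversely, given a cut of the copies, placing each original vertex with an independent random copy of itself preserves the expected cut value. So the maximum is unchanged.

**The instance.** Let $G_1,\dots,G_R$ be balanced graphs on $[n]$. Put

$$\Delta=\frac{xH}{1+x},\qquad m=(1-\epsilon)\gamma\epsilon K,\qquad Z=\frac{(1+\epsilon)H+m\Delta\theta}{2(1-m-\epsilon)} .$$

Since $\epsilon\le1/32$, $m\le1/16$ and $\Delta\le H/16$, we have $H/2\le Z\le0.6H$. Every state has one action, except for a hub $o$, which has actions $0,\dots,R$.

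| State or pair | Reward | Intent |
|---|---|---|
| $\top$ | 1 | stay |
| $\bot$, and each vertex $i\in[n]$ | 0 | stay |
| $\mathrm{ref}$ | $(1+x)Z/H$ | stay |
| each two-element set $e=\{i,i'\}\subseteq[n]$ | 1/2 | $i$ and $i'$ with probability $\epsilon$ each, otherwise stay |
| $(o,0)$ | 0 | a uniform vertex with probability $m$, otherwise $\mathrm{ref}$ |
| $(o,j)$ for $j\ge1$ | 0 | $\bot$ with probability $\epsilon$, otherwise $e\sim G_j$ |

All rewards lie in $[0,1]$. Under the intents, action 0 has value at least $\gamma(1-m)Z\ge\gamma H/2$. Every other hub action has value at most $\gamma K/2$. So $\pi(o)=0$, with a margin of at least

$$\gamma(H-K)/2=\gamma xK\ge\gamma m\Delta.\tag{6}$$

**Lemma 5.** *For each $j\ge1$,*

$$\max_{P\in\mathcal P}\,(P_{o,j}-P_{o,0})V^*_P=\frac{m\Delta}2\big(\mathrm{mc}(G_j)-\theta\big).$$

*The maximum is attained by dynamics under which no pair leads to $o$.*

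*Proof.* Fix $P\in\mathcal P$ and let $W=V^*_P\in[0,H]^{\mathcal S}$. The row $P_z$ arises from $I_z$ by moving mass at most $\epsilon$, and this mass must come from the support of $I_z$. Therefore

$$I_zW-\epsilon\max_{\operatorname{supp}I_z}W\ \le\ P_zW\ \le\ I_zW+\epsilon\Big(H-\min_{\operatorname{supp}I_z}W\Big).\tag{7}$$

The Bellman equations and (7) give $W(i)\le\Delta$, $W(\bot)\le\Delta$ and $W(\mathrm{ref})\ge Z>\Delta$.

A state $e=\{i,i'\}$ stays in place with probability at least $1-3\epsilon$, so $W(e)\ge H/(2+6x)>\Delta$. The lowest value in the support of its intent is therefore that of an endpoint. By (7),

$$W(e)\le\tfrac12+\rho W(e)+\gamma\epsilon\max\{W(i),W(i')\}+x.$$

Since $K(1/2+x)=H/2$, this reads $W(e)\le H/2+\gamma\epsilon K\max\{W(i),W(i')\}$.

At the hub, $\bot$ is the lowest intended successor of action $j$, and $\mathrm{ref}$ is the highest intended successor of action 0. Let $\mathbb E$ average over $\{i,i'\}\sim G_j$. Using (7), the balance of $G_j$ and the definition of $Z$,

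$$P_{o,j}W\le\frac{(1+\epsilon)H}2+m\,\mathbb E\max\{W(i),W(i')\},$$

$$P_{o,0}W\ge\frac{(1+\epsilon)H+m\Delta\theta}2+m\,\mathbb E\,\frac{W(i)+W(i')}2 .$$

The difference is at most $\frac m2\big(\mathbb E|W(i)-W(i')|-\Delta\theta\big)$. The expectation is convex in $(W(i))_i\in[0,\Delta]^n$. It is therefore maximized at a corner, where it is at most $\Delta\,\mathrm{mc}(G_j)$.

For equality, fix a maximum cut of $G_j$ and move mass $\epsilon$ as follows:

- at each vertex on one side of the cut, from the vertex to $\top$;
- at each $e$, from an endpoint of lower value to $\top$;
- at $\mathrm{ref}$ and at $(o,0)$, from $\mathrm{ref}$ to $\bot$;
- at $(o,j)$, from $\bot$ to $\top$.

The vertices then have values $\Delta$ and 0 according to the cut, and $W(\mathrm{ref})=Z$. The upper bound on $W(e)$ and both bounds at the hub become equalities. ∎

Let $c=\alpha/20$. Since $m\ge\frac{31}{72}\epsilon H$ and $\Delta\ge\frac8{17}\epsilon H^2$,

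$$\gamma m\Delta\alpha/2\ge c\epsilon^2H^3.\tag{8}$$

**Proof of (c).** Take $R=1$, with $G_1$ from Fact 2. If the formula is unsatisfiable, Lemma 5 shows that $\pi$ is greedy for $V^*_P$ under every $P\in\mathcal P$. Hence $L=0$. If it is satisfiable, Lemma 5 and (8) give dynamics under which $\pi$ loses at least $c\epsilon^2H^3$ at $o$. ∎

### A.5 Proof of Theorem 3

By Lemma 2, it suffices to compute $L_X$ and output $L_X+5\Gamma$. Fix a start state $s$, with occupancy $\mu_\pi$ under $\pi$. Since $X$ is a box,

$$F(\mu):=\max_{\xi\in X}\langle r+\xi,\mu-\mu_\pi\rangle=F(0)+\sum_z\psi_z(\mu(z)),$$

where each $\psi_z$ is an explicit convex function with $\psi_z(0)=0$. In particular, $\psi_z(t)+\psi_z(t')\le\psi_z(t+t')$ for $t,t'\ge0$.

The quantity $L_X$ is the maximum of $F(\mu)$ over all $s$ and all occupancies $\mu$ of policies started at $s$, stationary or not. This maximum is attained by a deterministic stationary policy.

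A *lasso* of shape $(j,l)$, with $j\ge0$, $l\ge1$ and $j+l\le|\mathcal S|$, is a sequence of pairs $z_0,\dots,z_{j+l-1}$ that follows the intents from $s$ and whose last pair leads to the state of $z_j$. Repeating its last $l$ pairs forever defines a policy. Position $t$ contributes occupancy $w_t=\gamma^t$ if $t<j$, and $w_t=\gamma^t/(1-\gamma^l)$ otherwise.

By superadditivity, the score $F(0)+\sum_t\psi_{z_t}(w_t)$ is at most $F$ of the lasso's occupancy. Equality holds if its pairs are distinct. Every deterministic stationary policy traces a lasso with distinct pairs. Hence $L_X$ is the largest score of any lasso.

Once $s$, $j$, $l$ and the state of $z_j$ are fixed, maximizing the score is a longest-path problem in a layered acyclic graph. There are polynomially many such choices. ∎

### A.6 Proof of Theorem 4

By Valiant & Vazirani (1986), NP = RP if a polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one. We build such an algorithm from a pruning rule with the stated guarantee.

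Let $\phi$ have exactly one satisfying assignment. For a prefix of an assignment, substitute it into $\phi$ and form the balanced graph of Appendix A.4. All these graphs have at most $n_0=\mathrm{poly}(|\phi|)$ vertices. Put $R=(n_0^2+5)^{\lceil1/\delta\rceil}$.

We keep a list of distinct prefixes of equal length that contains the correct one, starting from the empty prefix. In each round, we extend every prefix by one bit in both ways. We then shorten the list to at most $n_0R$ entries as follows.

While the list is longer, some $R$ of its prefixes have graphs with the same number of vertices. Build the instance of Appendix A.4 from these graphs. At most one of them has $\mathrm{mc}\ge\theta+\alpha$, and the others have $\mathrm{mc}\le\theta$.

By Lemma 5, the hub needs only action 0 and the action of the exceptional graph. If there is no exceptional graph, keep any second action. This affordance has zero bias and size $|\mathcal S|+1\le n_0^2+5\le N^\delta$. So the instance is $\delta$-compressible.

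The rule must therefore remove a pair, necessarily at the hub, while keeping the bias below $c\epsilon^2H^3$.

- It cannot remove action 0, by (6) and (8) applied with $P=I$.
- It cannot remove the action of the correct prefix. Under the maximizing dynamics of Lemma 5, that action beats action 0 by at least $c\epsilon^2H^3$, and no other action beats action 0.

Hence it removes the action of an incorrect prefix, which we discard.

Each round takes polynomial time. After the last round, the list has polynomial length and contains the satisfying assignment, which we find by checking every entry. ∎
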